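# Two Bits per Parameter: The Exact Noise-Fitting Capacity of Linear Probes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical $\mathcal V$-information is biased upward even when $X$ and $Y$ are independent, because a predictive family can lower its training loss on pure noise. Ghosh and Motani (2025) call this the noise-fitting bias and correct for it by retraining on shuffled labels. We determine how large it can be for logistic probes, with no restriction on the features or the weights. On $m$ fair random labels, the expected reduction in total cross-entropy achievable with $d$ features has supremum exactly $2\,\mathbb E\min\{d,\mathrm{Bin}(m,1/2)\}$ bits. A linear probe therefore extracts at most two bits per parameter from noise on average, at every sample size. This extends Cover's capacity theorem from perfect fitting to cross-entropy. We also prove a Wilks-type tail bound that depends on neither the features nor $m$. For dependent variables with balanced labels and mutual information at most $J$, we show that the worst-case over-estimation has order $(d/m)\log(2+mJ/d)$. These results give two-sided guarantees for ordered $\mathcal V$-information growth that need no P-progressiveness assumption.

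## 1 INTRODUCTION

A common way to measure what a representation $X$ reveals about a label $Y$ is to train a linear classifier on it, called a probe, and record how far the cross-entropy falls. Xu et al. (2020) formalized this as $\mathcal V$-information, where $\mathcal V$ is the family of permitted predictors. On a finite sample, part of the fall reflects only the flexibility of $\mathcal V$. Training on random labels is the usual way to expose that part (Zhang et al., 2017; Hewitt and Liang, 2019). The same experiment is now used to measure the capacity of language models in bits per parameter (Morris et al., 2025).

Ghosh and Motani (2025) turn this experiment into an estimator. Their $\mathcal V$-information growth (VIG) subtracts the value obtained on shuffled labels, and their ordered version (O-VIG) maximizes the difference over nested families. They show that both are conservative under a monotonicity assumption called P-progressiveness. Their work leaves two questions. How much apparent information can a family extract from noise? And is that amount a good proxy for the bias on real labels?

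For probes with $d$ features, the first question has classical answers at two extremes. For regular features and $m\to\infty$, the theorem of Wilks (1938) gives $1/2$ nat, or about $0.72$ bits, per parameter. At the other extreme, Cover (1965) shows that about $2d$ random labels can be fitted perfectly, which is often summarized as two bits per weight (MacKay, 2003). Cover's count does not control the loss of an imperfect fit. A probe might gain a little on each of many samples, and so exceed two bits per parameter in total.

Between these extremes, sharp results assume Gaussian or otherwise regular features (Sur et al., 2019; Chardon et al., 2024). The general bound of Xu et al. (2020) requires bounded log-probabilities and contains a Rademacher complexity. For arbitrary features, counting arguments give order $d\log(em/d)$, and this order cannot be improved if the true parameter is also arbitrary (Chardon et al., 2026). To our knowledge, the worst case for random labels has not been determined.

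We show that Cover's constant is the worst case, and that an imperfect fit can never beat it in expectation.

**Contributions:**

1. We find the exact supremum of the expected cross-entropy gain on random labels, for every $m$ and $d$ (Theorem 1). The upper bound extends to weight decay, with an effective dimension in place of $d$.
2. We bound the tail of the gain in terms of $d$ alone (Theorem 2).
3. We determine, up to absolute constants, how far empirical $\mathcal V$-information can exceed mutual information (MI) at every level of dependence (Theorem 3).
4. We bound O-VIG on both sides without P-progressiveness. We also show that shuffling may remove only a vanishing fraction of the bias.

## 2 BACKGROUND

### 2.1 $\mathcal V$-Information

Logarithms are natural, so one bit equals $\log 2$. A predictor $f$ assigns a label distribution $f[x]$ to each input $x$, and to a null input $\varnothing$.

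**Definition 1 ($\mathcal V$-information; Xu et al., 2020).** *Let $H_{\mathcal V}(Y|X)=\inf_{f\in\mathcal V}\mathbb E[-\log f[X](Y)]$, and define $H_{\mathcal V}(Y)$ in the same way using $\varnothing$. Then*
$$I_{\mathcal V}(X\to Y)=H_{\mathcal V}(Y)-H_{\mathcal V}(Y|X).$$
*Replacing expectations by averages over a sample $S$ gives $\widehat H_{\mathcal V}$ and the empirical $\mathcal V$-information $\widehat I_{\mathcal V}(S)$.*

**Definition 2 (VIG and O-VIG; Ghosh and Motani, 2025).** *Let $S\sim P_{XY}^m$ and $S'\sim(P_XP_Y)^m$. The aggregate VIG is*
$$IG^m_{\mathcal V}=\mathbb E\,\widehat I_{\mathcal V}(S)-\mathbb E\,\widehat I_{\mathcal V}(S').$$
*For $\mathcal V_1\subset\dots\subset\mathcal V_K$, the aggregate O-VIG is $\max_k IG^m_{\mathcal V_k}$.*

A family is P-progressive if $IG^m_{\mathcal V}$ is nondecreasing in $m$. We do not use this condition.

### 2.2 Assumptions

We assume two things throughout: (i) **balanced binary labels**, meaning that $Y$ is uniform on $\{-1,1\}$, and (ii) **linear probes**, as defined next. Write $\sigma(u)=1/(1+e^{-u})$.

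**Definition 3 (Probe family).** *For a measurable feature map $\psi:\mathcal X\to\mathbb R^d$, the family $\mathcal V_\psi$ consists of the predictors $f[x](y)=\sigma(y\langle\psi(x),w\rangle)$ with $w\in\mathbb R^d$, together with all constant predictors. The prediction at $\varnothing$ is unrestricted.*

The map $\psi$ is fixed before the labels are seen, and may be any frozen network. We impose no norm bound, moment condition or general position.

## 3 THE FITTING GAIN

### 3.1 Motivation

The usual analysis of a log-likelihood expands it to second order around zero. That expansion fails for arbitrary features, because some samples can be fitted with enormous margins while others are barely affected. Our argument avoids it in three steps.

1. **Randomize the margin.** The logistic loss dominates the average of a hinge loss with a Gaussian margin. The two agree at zero.
2. **Remove the labels.** The optimal hinge loss on random labels has the same distribution as the optimal absolute loss on a random half of the sample.
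3. **Bound the absolute loss.** On average, no subspace approximates Gaussian noise better in $\ell_1$ than a coordinate subspace of the same dimension.

### 3.2 Definition

**Definition 4 (Fitting gain).** *For $A\in\mathbb R^{m\times d}$ with rows $a_i$, and $y\in\{-1,1\}^m$, let*
$$G_A(y)=\sup_{w\in\mathbb R^d}\sum_{i=1}^m\log\big(2\sigma(y_i\langle a_i,w\rangle)\big).$$

Thus $G_A\in[0,m\log2]$ is the total cross-entropy saved relative to predicting a fair coin. Also, $2G_A$ is the likelihood ratio statistic for the hypothesis $w=0$.

For a sample $S$, take $a_i=\psi(X_i)$ and let $\mathbf 1$ be the all-ones column. The constant predictors achieve gain $G_{\mathbf 1}$, so
$$m\,\widehat I_{\mathcal V_\psi}(S)=(G_A-G_{\mathbf 1})_+ .\tag{1}$$

## 4 THEORETICAL RESULTS

### 4.1 Independent Variables

**Theorem 1 (Two bits per parameter).** *Let $y$ be uniform on $\{-1,1\}^m$. For all $m,d\ge1$,*
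$$\sup_{A\in\mathbb R^{m\times d}}\mathbb E\,G_A(y)=2\log2\cdot\mathbb E\min\{d,\mathrm{Bin}(m,1/2)\}\ \le\ 2d\log 2.\tag{2}$$
*Moreover, for every $A$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$G_A(y)\le\Big(2d+4\sqrt{m\log(1/\delta)}\Big)\log2.\tag{3}$$

Linearly separable labels have $G_A=m\log2$. Hence (3) recovers Cover's conclusion that separation is unlikely once $m$ is appreciably larger than $2d$.

**Corollary 1.1 (Noise-fitting bias).** *Let $C_{m,d}$ be the supremum in (2). Over all independent $X,Y$ and all maps $\psi$ with $d$ features,*
$$\frac{C_{m,d}-2\log2}{m}\ \le\ \sup\ \mathbb E\,\widehat I_{\mathcal V_\psi}(S)\ \le\ \frac{C_{m,d}}m.$$
*In particular, the worst-case noise-fitting bias is $(1-o(1))\min\{1,2d/m\}$ bits as $m,d\to\infty$, at any relative rate.*

The bound also applies to wide probes trained with weight decay. For $\alpha\ge0$, define $G_A^\alpha$ by subtracting $\frac\alpha2\|w\|_2^2$ inside the supremum in Definition 4. If $\mu_j$ are the nonzero eigenvalues of $A^\top A$, put
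$$d_\alpha(A)=\int_0^1\sum_j\frac{\mu_j}{\mu_j+r\alpha\pi\log2}\,dr.$$
This is an average of ridge effective dimensions, and $d_\alpha(A)\le d_0(A)=\operatorname{rank}A$.

**Corollary 1.2 (Weight decay).** *For uniform $y$, we have $\mathbb E\,G_A^\alpha(y)\le2\log2\cdot d_\alpha(A)$.*

The deviation term in (3) grows with $m$. The next result removes this dependence, at the cost of a larger constant.

**Theorem 2 (A Wilks-type bound for arbitrary features).** *For every $A\in\mathbb R^{m\times d}$, uniform $y$ and $0<\lambda<1$,*
$$\mathbb E\,e^{\lambda G_A(y)}\le\Big(\frac{10}{1-\lambda}\Big)^d.\tag{4}$$
*Consequently, $\Pr(G_A\ge t)\le(10et/d)^de^{-t}$ for $t>d$. The supremum of the left side of (4) over $m$ and $A$ is at least $(1-\lambda)^{-d}$.*

**Remark 1.** *Wilks' limit $\chi_d^2/2$ has moment generating function $(1-\lambda)^{-d/2}$. In the worst case, dropping all regularity conditions doubles this exponent and multiplies the mean by $4\log2\approx2.77$.*

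### 4.2 Relation to MI

For dependent variables, define the worst-case over-estimation
$$\mathrm{Bias}(m,d,J)=\sup\Big\{\mathbb E\,\widehat I_{\mathcal V_\psi}(S)-I(X;Y)\Big\}.$$
The supremum runs over all maps with $d$ features and all distributions with $I(X;Y)\le J$.

**Theorem 3.** *For all $m,d\ge1$ and $0\le J\le\log2$,*
$$\mathrm{Bias}(m,d,J)\le\frac dm\Big[\log\Big(2+\frac{mJ}d\Big)+6\Big].$$
*If $3\le d\le m/4$, then also*
$$\mathrm{Bias}(m,d,J)\ge\frac d{48m}\log\Big(2+\frac{mJ}d\Big).$$

Thus the logarithm in worst-case bounds is governed by the information per parameter, $mJ/d$, and it disappears when the dependence is weak. There are two consequences for shuffle correction.

**Corollary 3.1 (O-VIG without P-progressiveness).** *Let $\mathcal V_1\subset\dots\subset\mathcal V_K$ be probe families with $d_k\le d$ features, and write $I=I(X;Y)$. Then*
$$\max_k\Big[I_{\mathcal V_k}(X\to Y)-\frac{2(d_k+1)\log2}m\Big]\ \le\ \max_kIG^m_{\mathcal V_k}\ \le\ I+\frac dm\Big[\log\Big(2+\frac{mI}d\Big)+6\Big].$$

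**Corollary 3.2 (Shuffling can under-correct).** *Let $d\ge3$ and $d/m\le J\le\log2$. There are a distribution and a probe family $\mathcal V$ with $d$ features such that $I_{\mathcal V}(X\to Y)=I(X;Y)\le J$ and*
$$IG^m_{\mathcal V}\ge I(X;Y)+\frac1m\Big[\frac{d-2}8\log\frac{4mJ}d-2(d+1)\log2\Big].$$

**Remark 2.** *The bracket is positive once $mJ/d$ exceeds an absolute constant. Hence the inequality $IG^m_{\mathcal V}\le I_{\mathcal V}$, which Ghosh and Motani derive from P-progressiveness, can fail for a correctly specified probe. In this example, shuffling removes only an $O(1/\log(mJ/d))$ fraction of the bias as $mJ/d\to\infty$.*

## 5 EXAMPLES

The first two examples supply all our lower bounds. In both, $X$ is uniform on $[0,1]$.

### 5.1 A Probe That Attains Two Bits per Parameter

Let $Y$ be independent of $X$, and take
$$\psi_M(x)=e^{-Mx}(1,x,\dots,x^{d-1}).$$
Sort the sample by $x$. Let $N$ be the largest $n\le m$ for which the first $n$ labels are the signs of a polynomial of degree less than $d$.

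Take such a polynomial, and multiply its coefficients by $e^{Mt}$, where $t$ lies to the right of exactly $N$ sample points and equals none of them. As $M\to\infty$, the first $N$ margins tend to $+\infty$ and the others tend to zero. Therefore $\liminf_{M\to\infty} G_A\ge N\log2$.

Cover's theorem states that $n$ vectors in linear general position in $\mathbb R^d$ admit exactly $2\sum_{k<d}\binom{n-1}k$ separable labelings. Hence
$$\Pr(N\ge n)=\Pr\big(\mathrm{Bin}(n-1,1/2)<d\big),\qquad 1\le n\le m.\tag{5}$$
The $n$th coin toss raises $\min\{d,\text{number of heads}\}$ with half this probability. Summing over $n$ gives
$$\mathbb EN=2\,\mathbb E\min\{d,\mathrm{Bin}(m,1/2)\}.\tag{6}$$

### 5.2 Informative Labels with a Larger Bias

Let $d\ge3$, $d/m\le J\le\log2$ and $p=(d-2)/(4mJ)$. Let $b(x)$ equal $-1$ on $[0,J/2]$, equal $1$ on $(J/2,J]$, and equal $0$ elsewhere.

On $[0,J]$, set $Y=b(X)$ and flip it with probability $p$. Elsewhere, let $Y$ be a fair coin. Take
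$$\psi(x)=b(x)(1,x,\dots,x^{d-1}).$$
The labels are balanced, $I(X;Y)\le J$, and the true conditional distribution belongs to $\mathcal V_\psi$.

The gain of the true predictor is $T=\sum_i\log(2P(Y_i|X_i))$. It satisfies $G_A\ge T$ and $\mathbb ET=mI(X;Y)$.

Let $F$ be the number of flipped labels. If $2F<d$, a polynomial with one root on each side of each flipped point fits every label in $[0,J]$. In that case $G_A-T\ge F\log(1/p)$.

We have $\mathbb EF=(d-2)/4$. With $F'\sim\mathrm{Bin}(m-1,Jp)$, Markov's inequality gives
$$\mathbb E[F\,\mathbf 1\{2F<d\}]=\mathbb EF\cdot\Pr\Big(F'<\frac{d-2}2\Big)\ge\frac{d-2}8 .$$
Therefore
$$\mathbb E\,G_A-mI(X;Y)\ge\frac{d-2}8\log\frac{4mJ}d.\tag{7}$$

### 5.3 Where the Law Stops

Theorem 1 needs both the linear structure and the shape of the loss.

**Trainable features.** Three ReLU units on the line can form an arbitrarily tall bump over the longest run of equal labels. This gains about $\log_2m$ bits with a bounded number of parameters.

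**Other convex losses.** Under the ordinary hinge loss, a single constant feature lowers the total loss by $|\sum_iy_i|$. Its expectation has order $\sqrt m$.

## 6 REFLECTIONS

Two bits per weight is a law for the cross-entropy of linear probes, valid for all features and sample sizes. It fixes the worst-case noise-fitting bias and limits how much VIG can under-estimate. It is also a ceiling on what shuffling can subtract, so shuffling cannot remove the larger bias that nearly clean labels may produce.

The results have limits. The constant is exact only for fair, independent labels, and Theorem 3 is sharp only up to absolute factors. Its upper bound compares $\widehat I_{\mathcal V}$ with MI, which exceeds $I_{\mathcal V}$ when the family cannot approximate the true conditional distribution. We have not determined the sharp constants for unbalanced or multiclass labels.

## A Summary of Supplementary Materials

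Appendix B proves four lemmas. The first three carry out the steps of Section 3.1, and the fourth is used for Theorem 2. Appendix C proves the results of Section 4.

Throughout, $Z$ is a standard Gaussian scalar or vector, and $\Phi$ is the standard Gaussian distribution function. We write
$$\ell(u)=\log(1+e^{-u}),\qquad s=\sqrt{2\pi}\,\log2,$$
so that $s\sqrt{2/\pi}=2\log2$.

## B Proofs of Lemmas

**Lemma 1.** *For every real $u$, we have $\ell(u)\ge\mathbb E(sZ-u)_+$.*

*Proof.* Let $D(u)$ be the left side minus the right side. Both sides satisfy $f(-u)=f(u)+u$, so $D$ is even and $D'(0)=0$. The choice of $s$ gives $D(0)=0$. Also, $D(u)\to0$ as $u\to\infty$.

The second derivative is
$$D''(u)=\frac1{4\cosh^2(u/2)}-\frac{e^{-u^2/(2s^2)}}{s\sqrt{2\pi}}.$$
It has the same sign as
$$\log\frac{\pi\log2}2+\frac{u^2}{2s^2}-2\log\cosh\frac u2 .$$
This expression is a convex function of $u^2$, because $\tanh(v)/v$ decreases for $v>0$. It is positive at zero, because $\pi\log2>2$, and it is positive for large $u$.

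Hence, on $[0,\infty)$, the function $D$ is convex except possibly on one interval $[a,b]$, where it is concave. On $[0,a]$, convexity and $D(0)=D'(0)=0$ give $D\ge0$. On $[b,\infty)$, convexity and $D(\infty)=0$ give $D\ge0$. Concavity then gives $D\ge0$ on $[a,b]$. □

The next lemma adapts the deletion–contraction recursion for counting regions (Cover, 1965; Zaslavsky, 1975) to optimal values. Its quadratic case is related to the projection formula of Klivans and Swartz (2011).

**Lemma 2.** *Let $r_1,\dots,r_m$ be affine functions on $\mathbb R^d$, let $Q:\mathbb R^d\to[0,\infty)$ be convex, and let $q\ge1$. Let $y$ be a uniform sign vector and $R$ a uniform subset of $\{1,\dots,m\}$. Then*
$$\inf_w\Big\{Q(w)+\sum_{i=1}^m(y_ir_i(w))_+^q\Big\}\qquad\text{and}\qquad\inf_w\Big\{Q(w)+\sum_{i\in R}|r_i(w)|^q\Big\}$$
*have the same distribution.*

*Proof.* Fix a finite convex function $H\ge0$ and an affine function $r$. Put $f_\pm=(\pm r)_+^q$ and $v(f)=\inf(H+f)$. Pointwise,
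$$\min(f_+,f_-)=0,\qquad\max(f_+,f_-)=|r|^q.$$
The first identity gives $\min\{v(f_+),v(f_-)\}=v(0)$.

We claim that $\max\{v(f_+),v(f_-)\}=v(|r|^q)$. The inequality $\le$ is immediate. For the reverse, take $t$ larger than this maximum. The sets $\{H+f_+<t\}$ and $\{H+f_-<t\}$ are open and nonempty. Their union is $\{H<t\}$, which is convex and hence connected. So the two sets meet, and $H+|r|^q<t$ at a common point. This proves the claim.

It follows that a fair choice between $f_+$ and $f_-$ gives the same law for the optimal value as a fair choice between $0$ and $|r|^q$. Make this replacement for $i=1,\dots,m$ in turn. At each step, condition on the other choices and absorb the other terms into $H$. □

The third lemma uses heat-flow interpolation, a method familiar from Borell (2003). For $\alpha=0$, duality turns it into the statement that central sections of a cube have mean width at least that of coordinate sections of the same dimension. Vaaler (1979) proved the corresponding statement for volume.

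**Lemma 3.** *For $B\in\mathbb R^{n\times d}$ and $\alpha\ge0$,*
$$\mathbb E\inf_w\Big\{\|sZ-Bw\|_1+\frac\alpha2\|w\|_2^2\Big\}\ge2\log2\,\big(n-d_\alpha(B)\big).$$

*Proof.* We may assume $\alpha>0$, since the case $\alpha=0$ follows by dominated convergence.

Let $\rho_t(x)=\mathbb E|x+\sqrt t\,Z|$, with $Z$ scalar. For $t>0$,
$$\partial_t\rho_t=\tfrac12\rho_t'',\qquad|\rho_t'|\le1,\qquad0<\rho_t''\le c_t:=\sqrt{2/(\pi t)}.$$
Define
$$U(t,z)=\min_w\Big\{\sum_{i=1}^n\rho_t\big(z_i-(Bw)_i\big)+\frac\alpha2\|w\|_2^2\Big\}.$$
The objective is strongly convex, so its minimizer $w^*$ is unique. For $t>0$, the implicit function theorem shows that $w^*$ is smooth in $(t,z)$.

Let $W$ be the diagonal matrix with entries $\rho_t''(z_i-(Bw^*)_i)$. Differentiating the optimality condition gives
$$\partial_zw^*=(B^\top WB+\alpha I)^{-1}B^\top W.$$
The envelope theorem gives $\partial_tU=\frac12\operatorname{tr}W$ and $\partial_{z_i}U=\rho_t'(z_i-(Bw^*)_i)$. Hence
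$$\nabla_z^2U=W^{1/2}(I-P)W^{1/2},\qquad P=W^{1/2}B(B^\top WB+\alpha I)^{-1}B^\top W^{1/2}.$$

Here $0\preceq P\preceq I$. Its trace is $\sum_j\nu_j/(\nu_j+\alpha)$, where $\nu_j$ are the eigenvalues of $B^\top WB\preceq c_tB^\top B$. Writing $\mu_j$ for the nonzero eigenvalues of $B^\top B$, we obtain
$$\partial_tU-\tfrac12\Delta_zU=\tfrac12\operatorname{tr}(WP)\le\frac{c_t}2\sum_j\frac{\mu_j}{\mu_j+\alpha/c_t}.\tag{8}$$

Now put $g(t)=\mathbb E\,U(t,\sqrt{s^2-t}\,Z)$, which is continuous on $[0,s^2]$. The derivatives of $U$ above are bounded uniformly in $z$ when $t$ is bounded away from zero. Gaussian integration by parts therefore gives
$$g'(t)=\mathbb E\big[\partial_tU-\tfrac12\Delta_zU\big],\qquad0<t<s^2.$$
Substitute $t=s^2r^2$. Then $\frac12c_t\,dt=2\log2\,dr$ and $1/c_t=r\pi\log2$. Integrating (8) yields
$$g(s^2)-g(0)\le2\log2\cdot d_\alpha(B).$$
The value $g(0)$ is the expectation in the lemma. Since $\rho_t$ is minimized at zero, $g(s^2)=n\rho_{s^2}(0)=2n\log2$. □

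**Lemma 4.** *Let $0<\lambda<1$, $\theta=(1-\lambda)/10$ and $\kappa=\theta^{-2}-1$. There is a random variable $\beta\ge0$, independent of $Z$, such that for all real $u$,*
$$(2\sigma(u))^\lambda\le\frac2{1+\theta}\,\mathbb E\exp\Big(-\frac\kappa2(Z-\beta u)_+^2\Big).\tag{9}$$

*Proof.* Write $\xi=\tanh(u/2)$, so that $2\sigma(u)=1+\xi$.

The logistic law is a Gaussian scale mixture (Andrews and Mallows, 1974). That is, there is a random variable $\beta_0>0$ with $\sigma(u)=\mathbb E\,\Phi(\beta_0u)$ for all $u$. Comparing densities at $u$ and at zero gives
$$\mathbb E\big[\beta_0e^{-\beta_0^2u^2/2}\big]=(1-\xi^2)\,\mathbb E\beta_0.$$
The exponential is nonincreasing in $\beta_0$, so its covariance with $\beta_0$ is nonpositive. Thus
$$\mathbb E\,e^{-\beta_0^2u^2/2}\ge1-\xi^2.\tag{10}$$

Let $k(v)=\mathbb E\exp(-\frac\kappa2(Z-v)_+^2)$. Completing the square gives
$$k(v)=\Phi(v)+\theta e^{-(1-\theta^2)v^2/2}\,\Phi(-\theta v)\ \ge\ \Phi(v)+\theta\Phi(-\theta v)-\theta\big(1-e^{-v^2/2}\big).$$
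Put $\tau=\tanh(\theta u/2)$. By (10),
$$2\,\mathbb E\,k(\beta_0u)\ge1+\theta+\xi-\theta\tau-2\theta\xi^2.$$

We next check that $\tau\le\theta\xi+\xi^2$. For $u\le0$, convexity of $\tanh$ on the negative axis gives $\tau\le\theta\xi$. For $u>0$,
$$\tau(1-\xi^2)\le\frac{\theta u}2(1-\xi^2)\le\theta\xi,$$
and $\tau\xi^2\le\xi^2$. It follows that
$$\frac2{1+\theta}\,\mathbb E\,k(\beta_0u)\ge1+(1-\theta)\xi-\frac{3\theta}{1+\theta}\xi^2.$$

Independently, let $\beta=\beta_0$ with probability $\lambda/(1-\theta)<1$, and let $\beta=0$ otherwise. Since $2k(0)=1+\theta$, the right side of (9) is at least
$$1+\lambda\xi-\frac{3\lambda\theta}{1-\theta^2}\xi^2\ \ge\ 1+\lambda\xi-\frac{10}{33}\lambda(1-\lambda)\xi^2.$$
On the other hand, Taylor's formula gives
$$(1+\xi)^\lambda=1+\lambda\xi-\lambda(1-\lambda)\xi^2\int_0^1(1-r)(1+r\xi)^{\lambda-2}\,dr.$$
The integral is at least $\int_0^1(1-r)(1+r)^{-2}dr=1-\log2>10/33$. This proves (9). □

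## C Proofs of Theoretical Results

**Proof of Theorem 1.** Fix $A$ and $\alpha\ge0$, and let
$$L(y,Z)=\inf_w\Big\{\frac\alpha2\|w\|_2^2+\sum_{i=1}^m\big(y_i(sZ_i-\langle a_i,w\rangle)\big)_+\Big\}.$$
For fixed $y$, each $y_iZ_i$ is standard Gaussian. Apply Lemma 1 to each sample, and use that an infimum of expectations is at least the expected infimum. This gives
$$m\log2-G_A^\alpha(y)\ge\mathbb E_ZL(y,Z).\tag{11}$$

Apply Lemma 2 conditionally on $Z$. It shows that $L(y,Z)$ has the same law as
$$L'(R,Z)=\inf_w\Big\{\frac\alpha2\|w\|_2^2+\|sZ_R-A_Rw\|_1\Big\},$$
where $R$ is a uniform subset independent of $Z$, and $A_R$ keeps the rows in $R$. By Lemma 3,
$$\mathbb E_ZL'(R,Z)\ge2\log2\,\big(|R|-d_\alpha(A_R)\big).\tag{12}$$
Since $\mathbb E|R|=m/2$, we conclude that
$$\mathbb E\,G_A^\alpha\le2\log2\cdot\mathbb E\,d_\alpha(A_R).\tag{13}$$

Take $\alpha=0$. Then $d_0(A_R)\le\min\{d,|R|\}$, which proves the upper bound in (2). Section 5.1 gives the matching lower bound, by (6) and Fatou's lemma.

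For (3), keep $\alpha=0$ and let $\lambda>0$. Jensen's inequality and (11) give
$$\mathbb E\,e^{\lambda G_A}\le2^{\lambda m}\,\mathbb E\,e^{-\lambda L'}.$$
Given $R$, the function $L'$ is $s\sqrt m$-Lipschitz in $Z$. Gaussian concentration and (12) therefore yield
$$\mathbb E\,e^{\lambda(G_A-2d\log2)}\le e^{\lambda^2s^2m/2}\,\mathbb E\,2^{\lambda(m-2|R|)}\le\exp\Big(\frac{\lambda^2}2(2\pi+1)\,m\log^22\Big).$$
Since $2\pi+1<8$, Chernoff's bound proves (3). □

**Proof of Corollary 1.1.** By (1),
$$G_A-G_{\mathbf 1}\le m\,\widehat I_{\mathcal V_\psi}(S)\le G_A.$$
For the upper bound, condition on the inputs and apply Theorem 1. For the lower bound, use Section 5.1 and $\mathbb E\,G_{\mathbf 1}\le2\log2$, which is Theorem 1 with $d=1$. The asymptotic form follows because $\mathrm{Bin}(m,1/2)/(m/2)\to1$ in $L^1$. □

**Proof of Corollary 1.2.** We have $A_R^\top A_R\preceq A^\top A$, so $d_\alpha(A_R)\le d_\alpha(A)$. Now apply (13). □

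**Proof of Theorem 2.** Apply Lemma 4 to each sample, with independent copies $(\beta_i,Z_i)$. Replace $Z_i$ by $y_iZ_i$, and move the supremum over $w$ inside the expectation. This gives
$$\mathbb E\,e^{\lambda G_A}\le\Big(\frac2{1+\theta}\Big)^m\mathbb E\exp\Big(-\frac\kappa2\inf_w\sum_{i=1}^m\big(y_i(Z_i-\beta_i\langle a_i,w\rangle)\big)_+^2\Big).$$
By Lemma 2 with $q=2$, we may replace the infimum by
$$\inf_w\sum_{i\in R}\big(Z_i-\beta_i\langle a_i,w\rangle\big)^2.$$
Given $R$ and $\beta$, this is a least-squares residual. It has a chi-squared law with $\nu\ge|R|-d$ degrees of freedom. Since $\mathbb E\,e^{-\kappa\chi_\nu^2/2}=\theta^\nu$ and $\theta<1$,
$$\mathbb E\,e^{\lambda G_A}\le\Big(\frac2{1+\theta}\Big)^m\mathbb E\,\theta^{|R|-d}=\theta^{-d}.$$
This is (4). Markov's inequality with $\lambda=1-d/t$ gives the tail bound.

For the last claim, use Section 5.1 and let $m\to\infty$. By (5), $N$ converges in law to the time of the $d$th head in fair coin tossing. Hence
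$$\liminf_{m\to\infty}\mathbb E\,2^{\lambda N}\ge(2^{1-\lambda}-1)^{-d}\ge(1-\lambda)^{-d}.\qquad\square$$

**Proof of Theorem 3.** The relative entropy of $P_{XY}^m$ with respect to $(P_XP_Y)^m$ is $mI$, where $I=I(X;Y)\le J$. The Donsker–Varadhan inequality and Theorem 2 give
$$\lambda\,\mathbb E\,G_A\le mI+d\log\frac{10}{1-\lambda}.$$
Put $x=mJ/d$ and $\lambda=(1+x)/(2+x)$. Then
$$\frac{\mathbb E\,G_A-mI}d\le\log(10(2+x))+\frac{x+\log(10(2+x))}{1+x}.$$
Since $\log(10(2+x))\le3+x/2$, the last fraction is at most $3$. Also, $\log10+3<6$. The upper bound now follows from (1).

For the lower bound, let $3\le d\le m/4$. Chebyshev's inequality and symmetry give $\Pr(\mathrm{Bin}(4d,1/2)<d)\le1/(2d)$. Hence $C_{m,d}\ge(2d-1)\log2$, and Corollary 1.1 yields
$$m\,\mathrm{Bias}(m,d,J)\ge(2d-3)\log2\ge d\log2.\tag{14}$$
This suffices when $x<1$. When $x\ge1$, combine (1), (7) and $\mathbb E\,G_{\mathbf 1}\le2\log2$ to obtain
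$$m\,\mathrm{Bias}(m,d,J)\ge\frac{d-2}8\log(4x)-2\log2.\tag{15}$$
Averaging (14) and (15) gives at least
$$\frac{d-2}{16}\log(4x)\ge\frac d{48}\log(2+x).\qquad\square$$

**Proof of Corollary 3.1.** The upper bound follows from Theorem 3 and $\widehat I_{\mathcal V_k}(S')\ge0$, after padding each feature map with zeros.

For the lower bound, the label vectors of $S$ and $S'$ have the same law. Thus
$$IG^m_{\mathcal V_k}=\mathbb E\,\widehat H_{\mathcal V_k}(Y|X;S')-\mathbb E\,\widehat H_{\mathcal V_k}(Y|X;S).$$
The first term equals $\log2-\mathbb E\max\{G_A,G_{\mathbf 1}\}/m$, with the gains computed on $S'$. By Theorem 1, it is at least $\log2-2(d_k+1)\log2/m$. The second term is at most
$$H_{\mathcal V_k}(Y|X)=\log2-I_{\mathcal V_k}(X\to Y).$$
Subtract, and maximize over $k$. □

**Proof of Corollary 3.2.** Use the example of Section 5.2. By (1), (7) and $\mathbb E\,G_{\mathbf 1}\le2\log2$,
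$$m\,\mathbb E\,\widehat I_{\mathcal V}(S)\ge mI(X;Y)+\frac{d-2}8\log\frac{4mJ}d-2\log2.$$
Corollary 1.1 gives $m\,\mathbb E\,\widehat I_{\mathcal V}(S')\le2d\log2$. Subtracting proves the claim. □
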